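# The Limits of Pruning and Sampling in Two-Player Simultaneous Move Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a simultaneous move game, both players act at once in every round and then see each other's choice. We study zero-sum games of this kind with $d$ rounds, $b\ge2$ actions per player, no chance events, and utilities in $[0,1]$. The cost of an algorithm is its worst-case expected number of leaf evaluations, which is $b^{2d}$ for backward induction. Call an algorithm *sound* if it always returns an interval of length at most $\varepsilon$ containing the value of the game. For fixed $\varepsilon\in(0,1)$ and $d$ large enough in terms of $b$ and $\varepsilon$, we prove that the optimal cost of a sound randomized algorithm is
$$b^{2d}\exp\big(-\Theta(\sqrt{bd})\big),$$
where the implied constants depend only on $\varepsilon$. The lower bound holds even with perfect move ordering. Sound pruning therefore cannot reduce the worst-case branching factor below $b^2$. Allowing a small probability of error changes the answer. For every $b$, including $b=2$, there is a $\rho_b<b^2$ such that a sampling algorithm estimates the value within $\varepsilon$ at cost $O(\varepsilon^{-4}\rho_b^{\,d})$. The gap $b^2-\rho_b$ that we obtain is very small, but it makes near-optimal online play exponentially cheaper than computing a near-optimal strategy offline.

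*Keywords:* simultaneous move games, backward induction, alpha-beta pruning, Monte Carlo search, query complexity, certificates, Nash equilibrium

## 1. Introduction

The power of pruning in sequential games is well understood. With perfect move ordering, alpha-beta reads about the square root of the number of leaves [1]. Without ordering information, its randomized version still lowers the worst-case branching factor of win–loss trees, and it is optimal among algorithms that never err [2]. On balanced trees, allowing errors gains only a constant factor overall [3].

Bošanský, Lisý, Lanctot, Čermák and Winands [4] compared pruning and sampling algorithms for games in which the players move simultaneously. Their pruning algorithms saved a great deal on some games and little on others. They also found that offline performance was a poor guide to online performance. They asked for a theory of the limits of pruning in this class of games, comparable to the sequential theory.

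This paper answers that question for the worst case in deep games. The answer is the reverse of the sequential one. Pruning that never errs cannot lower the branching factor, even with perfect ordering and a generous tolerance. Sampling that may err can always lower it.

Both statements require control of the exact base of the exponential. An estimate that loses a constant factor per level cannot decide either of them, since the entire worst-case gain of randomized alpha-beta is a factor of that kind.

Subsection 1.1 lists the contributions. Section 2 defines the model and Section 3 reviews earlier work. Section 4 proves the bounds for computing values and strategies, Section 5 applies them to online play, and Section 6 concludes.

### 1.1. Novel Contributions

All results count leaf evaluations in zero-sum games without chance, with $b$ actions per player and utilities in $[0,1]$.

- **The minimal tree.** For fixed $\varepsilon\in(0,1)$ and all $d\ge b$, the worst-case number of leaves needed to prove the value within $\varepsilon$ is $b^{2d}\exp(-\Theta(\sqrt{bd}))$, up to a constant factor (Theorems 4.2 and 4.6).
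- **Sampling lowers the branching factor for every $b$.** There is a $\rho_b<b^2$ such that the value can be estimated within $\varepsilon$, with probability at least $2/3$, at cost $24\varepsilon^{-4}\rho_b^{\,d}$ (Theorem 4.11).
- **An optimal sound algorithm.** For $d$ large in terms of $b$ and $\varepsilon$, a sound algorithm matches the minimal-tree bound up to the constant in the exponent, with no ordering information (Theorem 4.12). For fixed $b$ and $\varepsilon$, the best possible pruning is thus worth $\Theta(\sqrt d)$ levels of depth.
- **Online play is cheaper than offline solving.** For $\varepsilon\le1/10$, the same bound governs the offline computation of an $\varepsilon$-optimal strategy, even if errors are allowed. An $\varepsilon$-optimal strategy can nevertheless be played online at cost $\rho_b^{\,d}\,\mathrm{poly}(b,d,1/\varepsilon)$ (Theorem 5.1).

## 2. Simultaneous Move Games

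A game of depth $d$ is a complete tree in which every nonterminal state has $b^2$ children. The children are indexed by a row $r$, chosen by Max, and a column $c$, chosen by Min. Each leaf $z$ has a utility $u_z\in[0,1]$ for Max. The root is $s_0$.

Write $\operatorname{val}(B)$ for the value of a matrix game $B$, $B_c$ for its column $c$, and $\|B\|$ for its largest absolute entry. The value $V_u(s)$ is $u_s$ at a leaf. At any other state it is the value of the *matrix of $s$*, whose entries are the values of the children. We put $V=V_u(s_0)$. A strategy of Max is *$\varepsilon$-optimal* if it guarantees at least $V-\varepsilon$, and symmetrically for Min.

We use two elementary facts.

- **(F1)** The maps $\operatorname{val}$ and $u\mapsto V_u(s)$ are monotone and commute with adding a constant. Hence they are 1-Lipschitz in the maximum norm.
- **(F2)** Let $(x,y)$ be optimal strategies in $B$. Lowering entry $(r,c)$ by $\delta$ lowers the value by at most $x_r\delta$. Raising it by $\delta$ raises the value by at most $y_c\delta$.

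An algorithm knows $b$ and $d$, may be randomized, and learns utilities only by reading leaves. Its *cost* is the expected number of reads, maximized over $u$. As in the sequential theory, the model includes no transpositions or domain knowledge.

**Definition 2.1 (Sound algorithm).** *An algorithm is $\varepsilon$-sound if, on every game and with probability one, it returns an interval of length at most $\varepsilon$ that contains $V$.*

Backward induction, SMAB [5], and the algorithms BI$\alpha\beta$ and DO$\alpha\beta$ of [4] are exact. They are therefore $\varepsilon$-sound for every $\varepsilon$.

**Definition 2.2 (Certificate).** *For a set $S$ of leaves, let $V^-(S)$ and $V^+(S)$ be the values obtained by setting all utilities outside $S$ to $0$ and to $1$, respectively. The set $S$ is an $\varepsilon$-certificate if $V^+(S)-V^-(S)\le\varepsilon$.*

The leaves read by an $\varepsilon$-sound algorithm almost surely form an $\varepsilon$-certificate, because the same run occurs on both completions. A smallest certificate is thus the analogue of the minimal tree of alpha-beta: no move ordering can do better.

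A certificate also provides strategies. Optimal strategies of Max in the lower completion and of Min in the upper completion are $\varepsilon$-optimal in the true game.

## 3. Related Work

### 3.1. Exact Algorithms and Certificates

SMAB [5] prunes dominated actions by linear programming. The algorithms of [4] combine serialized alpha-beta bounds with the double-oracle method. Their savings were demonstrated experimentally.

The closest lower bound is due to Zhang and Sandholm [6], who study a closely related notion of certificate. Perfect-information and normal-form games of size $N$ have approximate certificates of size roughly $\sqrt N$. Using repeated matching pennies, they show that general games can require $\Omega(N^{1-O(\varepsilon)})$. This leaves room for a polynomial saving at every fixed $\varepsilon$. We rule out such a saving and determine the order of the one that remains.

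Our hard game is also a repeated matching game. The principle that good play in such games needs high entropy is known [7, 8, 9]. We apply it at the scale of the standard deviation of the score. Our matching upper bound makes strategies sparser, in the spirit of Lipton and Young [10], by means of the partial coloring method [11, 12].

### 3.2. Approximative Sampling Algorithms

Grigoriadis and Khachiyan [13] approximate a single matrix game from $O(\varepsilon^{-2}b\log b)$ entries. Nesting their method with error $\varepsilon/d$ per level gives no saving in deep trees. Sparse sampling for stochastic games [14] expands every joint action. The convergence bound for Online Outcome Sampling in [4] is at least quadratic in the number of states.

Multilevel Monte Carlo [15] combines many coarse estimates with a few fine ones. It has been applied to nested expectations [16], Bellman equations [17, 18] and expectiminimax trees [19], and our outer recursion borrows this idea. Those bounds lose at least a constant factor per level, whereas for $b=2$ the whole tree grows only by a factor of four.

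The idea of linearizing a smooth backup and sampling its linear term appears in SmoothCruiser [20], where smoothness comes from regularization. We use no regularization. We prove instead that a square matrix game is either smooth or has an entry that hardly matters. This is a quantitative form of Kaplansky's results on completely mixed games [21].

## 4. Offline Strategy Computation

Subsections 4.1 and 4.2 determine the size of certificates. Subsection 4.3 constructs the sampling algorithm. Subsection 4.4 uses that algorithm to find a small certificate.

### 4.1. A Lower Bound for Sound Pruning

Call a round a *collision* if the players choose the same index. Let $X$ be the number of collisions in $d$ rounds. For $a>0$, define the set of leaves
$$W=\{X\le d/b+a\sqrt{d/b}\}.$$
If Max plays uniformly, then $X$ is binomial with parameters $d$ and $1/b$, whatever Min does. By Chebyshev's inequality, Max reaches $W$ with probability at least $1-a^{-2}$.

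The next lemma shows that Max cannot aim at a small part of $W$.

**Lemma 4.1.** *Let $d\ge b$, $\gamma\in(0,1)$ and $\ell=\ln(3/\gamma)$. Let $\sigma$ be a behavioral strategy of Max. Let $P$ be the distribution of the leaf reached when both players draw independently from $\sigma(s)$ in every state $s$. If $S\subseteq W$ and $P(S)\ge\gamma$, then*
$$|S|\ge\frac{\gamma^2}{9}\,b^{2d}\exp\big(-2(1+2a+2\ell)\sqrt{bd}\big).$$

**Proof** For the state $s$ of round $i$, put $\chi_i=b\sum_r\sigma(s,r)^2-1\ge0$, and let $Y=\sum_i\chi_i$. Given the past, a collision occurs in round $i$ with probability $p_i=(1+\chi_i)/b$. With $\lambda=\sqrt{b/d}\le1$, define two functions of the leaf $z$:
$$M_1=\exp\Big(-\lambda X+(1-e^{-\lambda})\frac{d+Y}{b}\Big),\qquad M_2=b^{2d}P(z)\,e^{-2Y}.$$

Each is a product of one factor per round, and each factor has conditional mean at most 1. For $M_1$ this follows from $1-p_i(1-e^{-\lambda})\le\exp(-p_i(1-e^{-\lambda}))$. For $M_2$ it holds because $b^2\sigma(s,r)\sigma(s,c)$ has conditional mean $(1+\chi_i)^2\le e^{2\chi_i}$.

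Thus $\mathbb E M_1\le1$ and $\mathbb E M_2\le1$. By Markov's inequality, the set $S'\subseteq S$ on which both functions are at most $3/\gamma$ satisfies $P(S')\ge\gamma/3$.

On $S'$, the bound on $M_1$ and the inequality $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ give
$$\frac{d+Y}{b}\le(1+\lambda)\Big(X+\frac{\ell}{\lambda}\Big)\le(1+\lambda)\Big(\frac db+(a+\ell)\sqrt{\frac db}\Big).$$
Hence $Y\le(1+2a+2\ell)\sqrt{bd}$. The bound on $M_2$ gives $P(z)\le(3/\gamma)b^{-2d}e^{2Y}$ for every $z\in S'$. Summing over $S'$ proves the claim. □

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all $d\ge b\ge2$, some game with utilities in $\{0,1\}$ has no $\varepsilon$-certificate with fewer than $b^{2d}\exp(-C\sqrt{bd})$ leaves.*

**Proof** Put $\gamma=(1-\varepsilon)/2$ and $a=\gamma^{-1/2}$, and let $u$ be the indicator of $W$. Then $V\ge1-\gamma$, so every $\varepsilon$-certificate $S$ has $V^-(S)\ge1-\gamma-\varepsilon=\gamma$.

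An optimal strategy of Max in the lower completion therefore reaches $S\cap W$ with probability at least $\gamma$ against every opponent. Apply Lemma 4.1 and absorb the factor $\gamma^2/9$ into the exponent. □

If the task is to output a complete strategy, allowing errors does not help.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for $d>b\ge2$. Any algorithm that, on every game, outputs a $\frac1{10}$-optimal strategy of Max with probability at least $2/3$ has cost at least $b^{2d}\exp(-C\sqrt{bd})$.*

**Proof** Define $W$ for the first $d-1$ rounds, with $a=5$. Give each state $s\in W$ an independent, uniformly random secret row $r_s$. Max receives 1 if play reaches some $s\in W$ and Max then chooses $r_s$. All other utilities are 0. The value is at least $0.96$.

Let $Q$ be the bound of Lemma 4.1 for depth $d-1$ and $\gamma=0.05$. Suppose that the algorithm has cost at most $Q/48$. Let $S$ be the set of states in $W$ below which it reads a leaf. Then $|S|<Q$ except with probability $1/48$.

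Condition on the algorithm's random bits and the answers it received, and suppose $|S|<Q$. This fixes its output $\sigma$ and the distribution $P$ of Lemma 4.1, which satisfies $P(S)<0.05$. For $\sigma$ to be $\frac1{10}$-optimal, we need
$$\sum_{s\in W\setminus S}P(s)\,\sigma(s,r_s)\ge0.8.$$
The secret rows in this sum are still uniform, so its mean is at most $1/b\le1/2$. By Markov's inequality, the condition holds with probability at most $5/8$.

The success probability is thus at most $5/8+1/48<2/3$, a contradiction. Finally, $Q/48$ has the claimed form because $b^2\le\exp(2\sqrt{bd})$. □

### 4.2. Certificates of Matching Size

A certificate can omit every leaf that a near-optimal strategy avoids. We remove rows from the support of a strategy where doing so is cheap. The tool is the following theorem, stated for starting point zero and with its approximation parameter sent to zero by compactness.

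**Theorem 4.4 (Lovett and Meka [12]).** *Let $v_1,\dots,v_m\in\mathbb R^n$, and let $\lambda_1,\dots,\lambda_m\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le n/16$. Then some $w\in[-1,1]^n$ has at least $n/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle w,v_j\rangle|\le\lambda_j\|v_j\|_2$ for all $j$.*

For a $b\times b$ matrix $B$ and a row strategy $x$, define the mean and variance of column $c$ by
$$m_c=x^\top B_c,\qquad\omega_c^2=\sum_rx_r(B_{rc}-m_c)^2.$$

**Lemma 4.5.** *Suppose that at most $b/128$ columns have $\omega_c>\theta$. Then there is a strategy $x'$ with at least $b/128$ zero coordinates such that $|x'^\top B_c-m_c|\le13\theta/\sqrt b$ for every $c$.*

**Proof** If $b<128$, every column has $\omega_c\le\theta$. Delete a row $r$ with $x_r\le1/b$ and renormalize. The mean of column $c$ changes by
$$\frac{x_r|B_{rc}-m_c|}{1-x_r}\le2\sqrt{x_r}\,\omega_c\le\frac{2\theta}{\sqrt b}.$$

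If $b\ge128$, let $R=\{r:x_r\le2/b\}$, so that $n=|R|\ge b/2$. Consider the vectors $v_0=(x_r)_{r\in R}$ and $v_c=(x_r(B_{rc}-m_c))_{r\in R}$. Assign threshold 0 to $v_0$ and to the columns with $\omega_c>\theta$. Assign threshold 9 to the other columns. Theorem 4.4 applies because
$$1+b/128+be^{-81/16}\le3b/128\le n/16.$$

After replacing $w$ by $-w$ if necessary, at least $n/4\ge b/8$ coordinates equal $-1$. Put $x'_r=x_r(1+w_r)$ on $R$ and $x'_r=x_r$ elsewhere. This is a probability vector, since $\langle w,v_0\rangle=0$. Columns with threshold 0 keep their means. For the other columns, $\|v_c\|_2^2\le2\theta^2/b$, so the mean changes by at most $9\sqrt2\,\theta/\sqrt b$. □

The lemma does not apply where many columns have high variance. However, values lie in $[0,1]$, so good play rarely passes through many high-variance columns. Paths that do so can be omitted too.

**Theorem 4.6.** *Let $d\ge b\ge2$ and $\varepsilon\in(0,1)$. Every game has an $\varepsilon$-certificate with at most $6\,b^{2d}\exp(-2^{-19}\varepsilon^{3/2}\sqrt{bd})$ leaves.*

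**Proof** Set
$$\theta=\frac{64}{\sqrt{\varepsilon d}},\qquad\delta=\frac{13\theta}{\sqrt b},\qquad K=\Big\lfloor\frac{\varepsilon}{4\delta}\Big\rfloor=\Big\lfloor\frac{\varepsilon^{3/2}\sqrt{bd}}{3328}\Big\rfloor\le\frac d2.$$
Fix an optimal row strategy $x$ for the matrix of each state. Call the state *calm* if the hypothesis of Lemma 4.5 holds there. Let $\sigma$ play $x'$ at the first $K$ calm states of each path and $x$ everywhere else.

Let $H$ count the rounds of a path in which the state is not calm and the chosen column has $\omega_c>\theta$. Let $S_1$ consist of the leaves for which $H\le d/512$ and every row on the path has positive probability under $\sigma$.

*The set $S_1$ certifies a lower bound.* Fix any strategy of Min, and let $V_i$ be the value of the state after $i$ rounds. Condition on the current state and on Min's column $c$.

- Where $x$ is played, $V_{i+1}$ has mean at least $V_i$ and second moment at least $V_i^2+\omega_c^2$.
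- Where $x'$ is played, it has mean at least $V_i-\delta$ and second moment at least $V_i^2-2\delta$.

Summing over rounds gives
$$\mathbb EV_d\ge V-K\delta\ge V-\varepsilon/4,\qquad\theta^2\,\mathbb EH\le1+2K\delta\le2.$$
Hence $\Pr[H>d/512]\le1024/(\theta^2d)=\varepsilon/4$. It follows that $V^-(S_1)\ge V-\varepsilon/2$.

*The set $S_1$ is small.* Choose a leaf uniformly, one round at a time. The probability that its path has at least $K$ calm states and stays in the support of $x'$ at the first $K$ of them is at most $(127/128)^K$.

A path with fewer than $K$ calm states has more than $d/2$ other states. Each of these increases $H$ with conditional probability at least $1/128$. By comparison with a binomial variable and the Chernoff bound, the probability of obtaining such a path with $H\le d/512$ is at most $e^{-d/2048}$. Therefore
$$|S_1|\le b^{2d}\big(e^{-K/128}+e^{-d/2048}\big)\le3\,b^{2d}\exp\big(-2^{-19}\varepsilon^{3/2}\sqrt{bd}\big).$$

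The same construction for Min gives a set $S_2$ with the same size bound and $V^+(S_2)\le V+\varepsilon/2$. The union $S_1\cup S_2$ is an $\varepsilon$-certificate. □

This construction uses the values of the states. To turn it into an algorithm, we need to estimate those values much more cheaply than by reading the tree.

### 4.3. Sampling with a Branching Factor Below $b^2$

Fix $b\ge2$. In this subsection, constants in $O(\cdot)$ may depend on $b$.

Most of the work concerns a *bracketed* problem. The leaves hold arbitrary real numbers $u_z$, and the algorithm is given numbers $a_z$ with $a_z\le u_z\le a_z+1$. By (F1), each state $s$ then has a known *bracket* $[V_a(s),V_a(s)+1]$ containing its value. Every procedure below clips its output to the bracket of its root, which cannot increase its error.

We first show how to skip a small fraction of the leaves at an error much smaller than that fraction. Repeating this over many layers skips almost all leaves at a small total error. A recursion on the accuracy then supplies the brackets.

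#### 4.3.1. A Dichotomy for Matrix Games

Call an entry of a matrix *$\tau$-idle* if changing that entry alone by at most 1 changes the value by at most $\tau$. Call the matrix *$\tau$-smooth* if it has no $\tau$-idle entry. A state is $\tau$-smooth if its matrix is.

**Lemma 4.7.** *Let $0<\tau\le1$, and let $B$ be a $\tau$-smooth $b\times b$ matrix with optimal strategies $(x,y)$. Then, for every matrix $E$,*
$$\big|\operatorname{val}(B+E)-\operatorname{val}(B)-x^\top Ey\big|\le\frac{8b}{\tau^2}\|E\|^2.$$

**Proof** Assume $\operatorname{val}(B)=0$ and put $\zeta=\tau^2/(2b)$. We first show that every $\zeta$-optimal strategy has full support.

Suppose that a strategy $\tilde y$ of Min satisfies $B\tilde y\le\zeta$ coordinatewise and has $\tilde y_c=0$. Raising an entry of column $c$ then raises the value by at most $\zeta\le\tau$. To reach a contradiction, it suffices to find a row $r$ such that lowering entry $(r,c)$ by 1 lowers the value by at most $\tau$.

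If some $x_r\le\tau$, that row works by (F2). Otherwise, $x^\top B\tilde y\ge0$ and $B\tilde y\le\zeta$ imply $|(B\tilde y)_r|\le\zeta/\tau$ for all $r$. Pick a column $c'$ with $\tilde y_{c'}\ge1/b$. The equations
$$\sum_rw_r=0,\qquad w^\top B_j=0\quad(j\ne c,c')$$
are $b-1$ homogeneous equations in $b$ unknowns, so they have a solution $w\ne0$. Choose its sign so that $w^\top B_c\ge0$. Scale it so that $x+w$ is a strategy with a zero coordinate $r$. Then $\|w\|_1\le2$, and
$$\tilde y_{c'}\,w^\top B_{c'}=w^\top B\tilde y\ge-2\zeta/\tau.$$
Hence $w^\top B_{c'}\ge-\tau$. The strategy $x+w$ guarantees $-\tau$ without using row $r$, which is the desired contradiction. Applying the same argument to $-B^\top$ handles Max.

In particular, $x$ and $y$ have full support, so $x^\top B=0$ and $By=0$. Let $x'$ be optimal in $B+E$. Every coordinate of $x'^\top B$ is at least $-2\|E\|$.

If $x'\ne x$, extend the ray from $x$ through $x'$ to a boundary point $x+\lambda(x'-x)$ of the simplex. This point guarantees $-2\lambda\|E\|$ in $B$ but is not $\zeta$-optimal, so $2\lambda\|E\|>\zeta$. Since $\lambda\|x'-x\|_1\le2$, we obtain $\|x'-x\|_1\le4\|E\|/\zeta$. Consequently,
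$$\operatorname{val}(B+E)\le x'^\top(B+E)y=x'^\top Ey\le x^\top Ey+4\|E\|^2/\zeta.$$
The lower bound is symmetric. □

#### 4.3.2. Two Ways to Skip Leaves

Let $h$ be an integer, large in terms of $b$, and put
$$k=8h,\qquad q=b^{-4h},\qquad\tau=h^{-2},\qquad\kappa=8b/\tau^2,\qquad t=800\,b^{-3h}.$$
A *block* is a bracketed tree of depth $k$. Its *cells* are its $b^{12h}$ subtrees of height $2h$, each of which has $1/q$ leaves. The input of a block is *regular* if at least $9/10$ of its leaves have only $2\tau$-smooth ancestors.

The first procedure saves work on inputs that are not regular.

> **Algorithm 1: Drop**
>
> 1. Choose a level uniformly from $\{0,\dots,k-1\}$.
> 2. At each state of that level, choose a uniformly random child and evaluate all other children exactly.
> 3. Solve the matrix of the state twice, with the chosen child at each end of its bracket. If the results differ by at most $4\tau$, assign the lower one to the state. Otherwise evaluate the chosen child and the state exactly.
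> 4. Back up the assigned values to the root.

**Lemma 4.8.** *Drop always has error at most $4\tau$. If its input is not regular, the expected fraction of unread leaves is at least $1/(10kb^4)$.*

**Proof** The error bound follows from (F1). If the input is not regular, a uniform state of a uniform level has a $2\tau$-idle entry with probability at least $1/(10k)$. That entry is chosen with probability $b^{-2}$. In this case the test succeeds, and a fraction $b^{-2}$ of the leaves below the state is skipped. □

The second procedure saves work on regular inputs.

> **Algorithm 2: Sample**
>
> 1. Mark one uniformly random leaf in each cell. Read all unmarked leaves.
> 2. Evaluate each cell with its marked leaf at each end of its bracket. Call the cell *narrow* if the results differ by at most $t$. Read the marked leaves of the cells that are not narrow.
> 3. Let $\hat u$ equal $u$ on the leaves read so far and $a$ on the others. Solve $\hat u$ by backward induction. Let $\pi(s)$ be the probability of reaching $s$ under the resulting equilibrium.
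> 4. Let $F$ be the set of states at which a path from the root first meets a cell root or a state that is not $\tau$-smooth for $\hat u$. Call $s\in F$ *eligible* if it is the root of a narrow cell and $\pi(s)\le10b^{-12h}$.
> 5. For each eligible $s$, draw $\xi_s$ uniformly and independently from $\{0,2\}$. For the other $s\in F$, put $\xi_s=1$.
> 6. Whenever $\xi_s\ne0$, read the remaining leaves below $s$ and compute $\Delta(s)=V_u(s)-V_{\hat u}(s)$.
> 7. Return $V_{\hat u}(s_0)+\sum_{s\in F}\pi(s)\,\xi_s\,\Delta(s)$.

**Lemma 4.9.** *On every input, Sample has error at most $(6h\kappa+1)t^2$, except with probability $2\exp(-b^{6h})$. If its input is regular and $h$ is large enough, the expected fraction of unread leaves is at least $q/4$.*

**Proof** *Error.* We have $|\Delta(s)|\le t$ at every cell root, and by (F1) also at every state above the cell roots. Apply Lemma 4.7 at each state strictly above $F$. There are at most $6h$ levels of such states, and the $\pi$-mass of each level is at most 1. Therefore
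$$\Big|\Delta(s_0)-\sum_{s\in F}\pi(s)\Delta(s)\Big|\le6h\kappa t^2.$$
Given the marks, the remaining error is a sum of independent terms $\pm\pi(s)\Delta(s)$ over eligible states. Their squares sum to at most $10b^{-12h}t^2$. By Hoeffding's inequality, this sum exceeds $t^2$ in absolute value with probability at most
$$2\exp(-t^2b^{12h}/20)\le2\exp(-b^{6h}).$$

*Saving.* Choose a uniformly random cell. Its marked leaf $z$ is a uniformly random leaf of the block. Let $D_j$ be the largest change in the value of the ancestor of $z$ at height $j$ that results from changing $u_z$ by at most 1. By (F1), $D_j$ is nonincreasing in $j$.

Fix optimal strategies for $u$ at every state. Let $x_j$ and $y_j$ be the probabilities of the row and column leading toward $z$ at its ancestor of height $j$. Given that ancestor, $x_j$ and $y_j$ each have mean $1/b$, and $x_jy_j$ has mean $b^{-2}$.

By (F2), $D_h\le\prod_{j\le h}x_j+\prod_{j\le h}y_j$, so $\mathbb ED_h\le2b^{-h}$. Moreover, for large $h$,
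$$\mathbb E\prod_{j=h+1}^{2h}\big(x_jy_j+20\kappa b^{-h}\big)=\big(b^{-2}+20\kappa b^{-h}\big)^h\le2b^{-2h}.\tag{1}$$
Each of the following conditions thus fails with probability at most $1/10$:

- (a) all ancestors of $z$ are $2\tau$-smooth for $u$;
- (b) $D_h\le20b^{-h}$;
- (c) the product in (1) is at most $20b^{-2h}$;
- (d) the root $s$ of the cell has $\pi(s)\le10b^{-12h}$.

Condition (a) uses regularity, and (b) and (c) use Markov's inequality. Condition (d) uses the fact that $\pi$ sums to 1 over the cell roots for every choice of marks.

Suppose all four conditions hold. By (a), (b) and Lemma 4.7,
$$D_j\le D_{j-1}\big(x_jy_j+20\kappa b^{-h}\big)\qquad(h<j\le2h).$$
With (c), this gives $D_{2h}\le400b^{-3h}=t/2$, so the cell is narrow.

Above the cell root, the matrices for $u$ and $\hat u$ differ by at most $t$. An entry that is $\tau$-idle for $\hat u$ is therefore $(\tau+2t)$-idle for $u$. Since $2t\le\tau$ for large $h$, condition (a) shows that all proper ancestors of the cell root are $\tau$-smooth for $\hat u$. By (d), the cell root is eligible.

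Thus $z$ remains unread with probability at least $\frac6{10}\cdot\frac12>\frac14$. Marked leaves form a fraction $q$ of all leaves, which proves the claim. □

#### 4.3.3. Accumulating the Savings

We now place procedures on top of one another. Each input of an upper procedure is computed by a lower one when it is first requested.

We use the following *composition rule*. Suppose the upper procedure requests at most $m$ inputs in expectation, for every admissible input vector. Suppose the lower procedures use independent random bits and each has expected cost at most $T$. Then the total expected cost is at most $mT$. This holds because the event that an input is requested does not depend on the random bits used to compute that input.

**Lemma 4.10.** *For every $\eta\in(0,1)$ there are a depth $L=L(b,\eta)$ and a procedure Refine for bracketed trees of depth $L$ with the following properties. On every input, it reads at most $\eta b^{2L}$ leaves in expectation. Its error is at most $\eta$, except with probability $\eta b^{-2L}$.*

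**Proof** A *stack* is a tree formed by $J=\lfloor1/(2q)\rfloor$ layers of blocks, numbered from the bottom. Note that $1/4\le Jq\le1/2$. To evaluate a stack, choose one of two modes with equal probability.

- **Mode A.** Every block runs Sample.
- **Mode B.** Choose a uniform layer $j$. Blocks below layer $j$ run Sample, blocks in layer $j$ run Drop, and higher blocks run backward induction.

Different blocks use independent random bits. For the analysis, imagine running all blocks from the bottom up, whether or not their outputs are requested. Let $\beta_j$ be the probability that a uniform block of layer $j$ has an input that is not regular, when all lower layers run Sample. Let $\beta$ be the average of the $\beta_j$.

In Mode B, Lemma 4.8 gives an expected unread fraction of at least $\beta/(10kb^4)$.

In Mode A, consider the path to a uniform leaf. Let $E_j$ be the event that its block in layer $j$ skips the input on this path and no higher block marks the input on this path. These events are disjoint, since only marked inputs are skipped. Each of them leaves the leaf unread. The higher marks are independent of layers $1,\dots,j$, so Lemma 4.9 gives
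$$\Pr[E_j]\ge(1-\beta_j)\,\frac q4\,(1-q)^J\ge(1-\beta_j)\,\frac q8.$$
The expected unread fraction in Mode A is therefore at least $(1-\beta)/32$.

Averaging the modes shows that, on every input, a stack skips an expected fraction of at least
$$\alpha=\frac1{20kb^4}.$$
By (F1), errors add over layers. Unless some run of Sample violates its error bound, the error of a stack is at most
$$J(6h\kappa+1)t^2+4\tau=O(h^5b^{-2h})+4\tau\le5\tau$$
for large $h$. The saving is thus of order $1/h$, while the error is of order $1/h^2$.

Refine consists of $M=\lceil\alpha^{-1}\ln(1/\eta)\rceil$ layers of stacks, with independent random bits for every stack. Clipping keeps all intermediate inputs inside their brackets. By the composition rule, the expected fraction of leaves read is at most $(1-\alpha)^M\le\eta$.

Now fix $\eta$ and let $h$ grow. Then $M=O(h)$, and the depth is $L=MJk=O(h^2b^{4h})$. There are fewer than $b^{2L}$ blocks. For large $h$, the probability that some run of Sample violates its bound is therefore at most
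$$2b^{2L}\exp(-b^{6h})\le\eta b^{-2L}.$$
Otherwise the error is at most $5\tau M=O(1/h)$, which is at most $\eta$ for large $h$. □

#### 4.3.4. Recursion on the Accuracy

We return to utilities in $[0,1]$. Fix $\eta=1/144$, take $L$ from Lemma 4.10, and put $N=b^{2L}$. The following algorithm aims at error $2^{-j}$. It computes coarse estimates everywhere and fine estimates only where Refine asks for them. All calls use independent random bits.

> **Algorithm 3: Estimate$(s,j)$**
>
> 1. If $j\le1$, return $1/2$. If $s$ has height less than $L$, return its value by backward induction.
> 2. Repeat the following three times and return the median.
>    - For each of the $N$ states $z$ lying $L$ levels below $s$, compute $g_z=\text{Estimate}(z,j-1)$. Give $z$ the bracket $[g_z-2^{1-j},\,g_z+2^{1-j}]$.
>    - Run Refine, rescaled to brackets of length $2^{2-j}$. Answer a request for $z$ with $\text{Estimate}(z,j+1)$, clipped to the bracket of $z$.

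**Theorem 4.11.** *For every $b\ge2$ there is a $\rho_b<b^2$ with the following property. For all $d$ and all $\varepsilon\in(0,1)$, an algorithm of cost at most $24\varepsilon^{-4}\rho_b^{\,d}$ estimates $V$ within $\varepsilon$ with probability at least $2/3$.*

**Proof** Put $\varphi=1/(27N^2)$. We show by induction on the height that Estimate$(s,j)$ has error at most $2^{-j}$, except with probability $\varphi$. This is clear for the cases in step 1.

Consider one repetition of step 2, and imagine computing all $N$ fine estimates. If all $2N$ estimates meet their error bounds, the brackets contain the true values, so clipping does no harm. If Refine also meets its bound, the error is at most
$$2^{-j-1}+\eta\,2^{2-j}\le2^{-j}.$$
A repetition therefore fails with probability at most $2N\varphi+\eta/N\le3N\varphi$. The median fails with probability at most $3(3N\varphi)^2=\varphi$.

For the cost, let $d'=d\bmod L$, and let $T_i(j)$ be the worst-case expected cost at height $iL+d'$. Clipping makes the input of Refine admissible even when some estimates are wrong. Conditioning on the coarse estimates and applying the composition rule gives
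$$T_i(j)\le3N\big(T_{i-1}(j-1)+\eta\,T_{i-1}(j+1)\big).$$
Since $3(1/12+12\eta)=1/2$, induction yields $T_i(j)\le b^{2d'}(N/2)^i\,12^j$.

Take $j=\lceil\log_2(1/\varepsilon)\rceil$, so that $12^j\le12\varepsilon^{-4}$. The cost at the root is at most $12\varepsilon^{-4}b^{2d}2^{-\lfloor d/L\rfloor}$. The theorem follows with $\rho_b=2^{-1/L}b^2$. □

As usual, the median of $O(\log(1/p))$ independent runs reduces the failure probability to $p$.

### 4.4. An Optimal Sound Algorithm

The sampling algorithm can choose a certificate, which is then checked exactly. A sampling error affects only the cost.

**Theorem 4.12.** *For every $\varepsilon\in(0,1)$ there are constants $C_1,C_2>0$, depending only on $\varepsilon$, with the following property. For every $b\ge2$ and every $d\ge d_0(b,\varepsilon)$, the optimal cost $Q$ of an $\varepsilon$-sound algorithm satisfies*
$$b^{2d}\exp(-C_1\sqrt{bd})\le Q\le b^{2d}\exp(-C_2\sqrt{bd}).$$
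*If $\varepsilon\le1/10$, the same bounds hold for computing a pair of $\varepsilon$-optimal strategies with probability at least $2/3$.*

**Proof** The lower bounds are Theorems 4.2 and 4.3. For the upper bound, assume $d\ge2b$, put $d_1=\lceil d/2\rceil$, and proceed as follows.

1. Use Theorem 4.11 to estimate the value of every state at depth $d_1$ within $\varepsilon/4$, each with failure probability at most $b^{-4d}$. Clip the estimates to $[0,1]$.
2. Treat the estimates as the utilities of a game of depth $d_1$. Find an $(\varepsilon/2)$-certificate for this game as in Theorem 4.6. This requires no further reads.
3. Read the set $S$ of all leaves below the states of that certificate, and compute $V^-(S)$ and $V^+(S)$.
4. If $V^+(S)-V^-(S)\le\varepsilon$, return this interval and the strategies it certifies. Otherwise solve the whole game by backward induction.

The algorithm is $\varepsilon$-sound and always returns $\varepsilon$-optimal strategies. If all estimates in step 1 are accurate, (F1) gives
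$$V^+(S)-V^-(S)\le\varepsilon/2+2\cdot\varepsilon/4=\varepsilon.$$
The fallback in step 4 therefore occurs with probability at most $b^{-2d}$. The expected cost is at most
$$b^{2d}\Big[O(\varepsilon^{-4}d\log b)\,(\rho_b/b^2)^{\lfloor d/2\rfloor}+6\exp\big(-2^{-19}(\varepsilon/2)^{3/2}\sqrt{bd/2}\big)\Big]+1.$$
The second term in the brackets equals $6\exp(-2^{-21}\varepsilon^{3/2}\sqrt{bd})$. For fixed $b$ and $\varepsilon$, the first term decays exponentially in $d$ and is eventually negligible. For large $d$ the bound thus holds with $C_2=2^{-22}\varepsilon^{3/2}$. □

## 5. Online Search

An online player searches again at each state that it reaches. It never has to write down a complete strategy, so Theorem 4.3 does not constrain it.

**Theorem 5.1.** *For every $b\ge2$ and $\varepsilon\in(0,1)$, there is an online player whose induced behavioral strategy is $\varepsilon$-optimal in every game of depth $d$. Its expected number of reads per move is*
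$$O\big(b^2(d/\varepsilon)^4\log(bd/\varepsilon)\,\rho_b^{\,d-1}\big).$$

**Proof** We describe the player for Max. At a state $s$, it estimates each of the $b^2$ children within $\varepsilon/(4d)$, each with failure probability at most $\varepsilon/(2db^2)$. It then draws a row from an optimal strategy of the estimated matrix. Theorem 4.11 gives the cost bound.

The player uses fresh random bits at every move, so it defines a behavioral strategy. If all estimates are accurate, its row distribution guarantees $V_u(s)-\varepsilon/(2d)$ in the true matrix. Some estimate fails with probability at most $\varepsilon/(2d)$.

Against every column, the expected value of the next state is therefore at least $V_u(s)-\varepsilon/d$. Summing over the $d$ rounds proves the claim. □

For fixed $b$ and $\varepsilon\le1/10$, an entire match can thus be played $\varepsilon$-optimally with exponentially fewer reads than any offline algorithm needs in the worst case.

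## 6. Conclusion and Future Research

We have determined the worst-case limit of sound pruning in deep $b\times b$ simultaneous move games without chance. The best possible saving over backward induction is a factor $\exp(\Theta(\sqrt{bd}))$. No exact algorithm that learns the game only through its leaves can improve the worst-case branching factor $b^2$. Any exponential savings of the algorithms in [4, 5] must therefore come from the structure of particular games. Sampling improves the branching factor for every $b$, both for estimating the value and for playing online.

The upper bounds are complexity results and are not practical as they stand. The depth $L$ in Lemma 4.10 is enormous, so our $\rho_b$ is only slightly below $b^2$ and our threshold $d_0$ is very large.

Several questions remain. We have not found the optimal branching factor for sampling. It is at least $b$, because these games include unstructured search over Max's $b^d$ action sequences. For $b=2$ it therefore lies in $[2,4)$. We also do not know whether a deterministic algorithm can match Theorem 4.12. Finally, Lemma 4.7 uses that the matrices are square. Showing a branching factor below $mn$ for all $m\times n$ games with $m,n\ge2$ would need a further idea.
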